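\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\perf}{\ensuremath{\mathrm{SVM}^{\mathrm{perf}}}}

\title{The Multivariate SVM Learns Accuracy, Not Its Target Measure:\\
A Limit Theorem and a Consistency Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

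\begin{document}
\maketitle

\begin{abstract}
The multivariate support vector machine \perf{} was designed to optimize binary performance measures, such as the $F$-measure, that are not averages over examples.
We determine its large-sample behavior with a universal kernel and vanishing regularization.
For every continuous loss that strictly increases with each kind of error, its classifier is Bayes consistent for plain accuracy.
The same holds for the $F$-measure and the Jaccard index when the posterior probability approaches one somewhere, and for the G-mean and H-mean when it also approaches zero.
The method is therefore consistent only for losses that are functions of the error rate on the relevant range.
Tuning the threshold afterwards leads to a second classification, governed by curvature.
Among functions of the two class-conditional error rates, minimizing the surrogate always recovers the order of the posterior exactly when the loss is strictly convex in each rate.
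For the $F$-measure, the algorithm produces exact ties that no decoder can repair.
Training on the Q-mean and then tuning the threshold is, in contrast, universally consistent for the $F$-measure.
The proofs apply complementary slackness to a random self-coupling of the labels.
\end{abstract}

\section{Introduction}

The multivariate support vector machine of Joachims \citep{joachims}, known as \perf{}, treats the labels of a whole binary sample $(X_i,Y_i)_{i\le n}$ as a single structured output.
Given a loss $\Delta$ computed from the contingency table and a reproducing kernel Hilbert space $\Hk$, it solves, up to a rescaling,
\begin{equation}
\begin{aligned}
 f_n&=\argmin_{f\in\Hk}\ R_n(f)+\lambda_n\|f\|_{\Hk}^2,\\
 R_n(f)&=\max_{y'\in\{\pm1\}^n}\Bigl\{\Delta(Y,y')+\frac1{2n}\sum_{i=1}^n(y'_i-Y_i)f(X_i)\Bigr\},
\end{aligned}
\label{eq:perf}
\end{equation}
and predicts with the sign of $f_n$.
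The surrogate $R_n$ is a convex upper bound on the training loss, and the method is a standard baseline for non-decomposable performance measures.

Its statistical consistency has remained unresolved.
The consistency theory for these measures was developed for other algorithms, chiefly plug-in and cost-sensitive ones \citep{menon,koyejo,nva,revisited}.
For structural SVM surrogates, the account of Narasimhan et al.\ \citep[Section~1.1]{complex} records that they are ``not necessarily consistent'', on the strength of counterexamples by Dembczy\'nski et al.\ \citep{dembczynski}.
Those counterexamples concern the $F$-measure of a multi-label vector of fixed length.
In \eqref{eq:perf} the label vector is the sample itself, its length tends to infinity, and the objective is not an average over examples.
For which losses is this method consistent, and what does it learn when it is not?

We show that, outside a degenerate case described below, the choice of $\Delta$ has no effect on the limiting decision rule.
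The algorithm thresholds the posterior $\eta(x)=\Pr(Y=1\mid X=x)$ at $1/2$, as the ordinary SVM does.
The loss does affect the magnitudes of the scores, and its curvature determines whether a different threshold can recover the intended classifier.

The main results are as follows.
\begin{enumerate}[leftmargin=2.2em]
\item \perf{} is Bayes consistent for the error rate under a regularity condition that is automatic for strictly increasing losses (Theorem~\ref{thm:sign}). No convexity or smoothness of $\Delta$ is needed.
\item On regular distributions, it is consistent for $\Delta$ if and only if $\Delta$ is a function of the error rate wherever that rate is at most the minority-class probability (Theorem~\ref{thm:class}). Its worst asymptotic $F_1$ regret on these distributions is exactly $2/3$.
\item Strict convexity in each kind of error makes the scores consistent for ranking, and hence for every performance loss after threshold tuning (Theorem~\ref{thm:order}). For functions of the class-conditional error rates, it is also necessary for ranking consistency of the surrogate (Theorem~\ref{thm:rates}).
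\item For $F_\beta$ and the Jaccard index, no post-processing of the scores is consistent, already on three points (Corollary~\ref{cor:nodecoder}). With finite-dimensional features and $0<\eta<1/2$, the algorithm returns the zero function for every regularization parameter, with probability tending to one (Theorem~\ref{thm:collapse}).
\end{enumerate}

Table~\ref{tab:summary} lists the consequences for the usual measures.
Every entry is proved for the estimator \eqref{eq:perf} itself.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lllll@{}}
\toprule
Measure & Loss $\Delta_\pi(s,t)$ & $P$ is regular if & Sign & Tuned threshold\\
\midrule
Error rate & $s+t$ & always & yes & yes\\
Weighted error & $cs+(1-c)t$, $c\in(0,1)\setminus\{\frac12\}$ & always & no & no\\
Balanced error & $(u+v)/2$ & always & no & no\\
$F_\beta$ & $\frac{s+\beta^2t}{(1+\beta^2)\pi+s-t}$ & $\eta^+=1$ & no & no\\
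Jaccard & $\frac{s+t}{\pi+s}$ & $\eta^+=1$ & no & no\\
G-mean & $1-\sqrt{(1-u)(1-v)}$ & $\eta^-=0$, $\eta^+=1$ & no & no; yes for regular $P$\\
H-mean & $1-\frac{2(1-u)(1-v)}{2-u-v}$ & $\eta^-=0$, $\eta^+=1$ & no & no; yes for regular $P$\\
Q-mean & $\sqrt{(u^2+v^2)/2}$ & always & no & yes\\
\bottomrule
\end{tabular}
\caption{Universal consistency of \perf{} for its own training loss under two decoders.
Here $s$ and $t$ are the probabilities of a false positive and a false negative, $\pi=\Pr(Y=1)$, $u=s/(1-\pi)$, $v=t/\pi$, $\eta^-=\essinf\eta$ and $\eta^+=\esssup\eta$.
The H-mean loss equals one at $u=v=1$.}
\label{tab:summary}
\end{table}

\paragraph{Related work.}
Our method comes from Fei and Luo \citep{fei}, who study the structured SVM for a metric loss on a fixed finite output space.
They use the transport form of its Bayes risk \citep{nowak}, construct an optimal coupling of the label distribution with itself, and apply complementary slackness to constrain every minimizer.
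We carry this argument to a nonlinear loss on a whole population.
Here the optimal coupling is random and generally has no explicit form, but its mean is explicit and turns out to be enough.

For linear $\Delta$, the surrogate is a hinge loss with class-dependent margins, and the threshold $1/2$ follows from classical calculations \citep{lin,scott}.
Joachims \citep{joachims} already identified the error-rate case with the ordinary SVM.
Finocchiaro, Frongillo and Nueve \citep{lovasz} prove that a different surrogate, the Lov\'asz hinge on a fixed number of labels, is inconsistent unless its submodular loss is modular.
Consistent adversarial alternatives to \perf{} are studied in \citep{apperf}.
The passage from ranking to thresholding in Lemma~\ref{lem:threshold} follows Narasimhan and Agarwal \citep{na}, and zero solutions of the ordinary SVM were analyzed in \citep{rifkin}.
We know of no earlier determination of the limit of \eqref{eq:perf} for a nonlinear loss.

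\section{Setting and self-coupling certificates}

Let $\X$ be a separable metric space and $P$ a Borel distribution on $\X\times\{\pm1\}$, with marginal $\mu$, posterior $\eta$ and prior $\pi\in(0,1)$.
Put $\mu_+=\eta\mu$ and $\mu_-=(1-\eta)\mu$.
We write $\nu(g)=\int g\,d\nu$, and $g_+,g_-$ for the positive and negative parts of a function.
A classifier is a measurable map $h:\X\to[0,1]$, giving the probability of predicting $+1$.
Its false positive and false negative probabilities are
\[
 s(h)=\mu_-(h),\qquad t(h)=\mu_+(1-h).
\]
The least possible error rate $s(h)+t(h)$ is $e^\star=\mu(\min\{\eta,1-\eta\})$.

A \emph{performance loss} is a function $\Delta_\pi(s,t)$ of $\pi\in(0,1)$ and $(s,t)\in[0,1-\pi]\times[0,\pi]$ that is jointly continuous, vanishes at $s=t=0$, and satisfies
\begin{equation}
 \Delta_\pi(\cdot,t)\text{ is strictly increasing for }t<\pi,\qquad
 \Delta_\pi(s,\cdot)\text{ is strictly increasing for }s<1-\pi.
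 \label{eq:monotone}
\end{equation}
We call these one-variable functions \emph{sections}, and omit $\pi$ when it is fixed.
Write $\Delta(h)=\Delta(s(h),t(h))$ and $\Delta^\star=\inf_h\Delta(h)$.
Learned classifiers $h_n$ are \emph{consistent for $\Delta$} at $P$ if $\Delta(h_n)\to\Delta^\star$ in probability.

The two boundary sections omitted from \eqref{eq:monotone} are nondecreasing but may be flat.
For example, the $F$-measure is zero whenever there are no true positives.
We call $P$ \emph{regular} for $\Delta$ if both of the following hold:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Delta(\cdot,\pi)$ is strictly increasing, or $\esssup\eta=1$;
\item $\Delta(1-\pi,\cdot)$ is strictly increasing, or $\essinf\eta=0$.
\end{enumerate}
Two Gaussian classes with a common covariance and distinct means are regular for every performance loss.

\subsection{The population surrogate}

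Let $\pi_n,\hat\mu_+,\hat\mu_-$ be the empirical versions of $\pi,\mu_+,\mu_-$ for an i.i.d.\ sample.
In \eqref{eq:perf}, $\Delta(Y,y')$ means $\Delta_{\pi_n}(s,t)$, where $y'$ flips $ns$ negative labels and $nt$ positive labels.
We set $f_n=0$ if only one class is observed.
Unless stated otherwise, we assume that
\begin{equation}
 \Hk\text{ is separable and dense in }L^1(\mu),\qquad
 \lambda_n\to0,\qquad n\lambda_n\to\infty,
 \label{eq:kernel}
\end{equation}
and that the kernel is measurable and bounded by one.
The Gaussian kernel on $\R^d$ qualifies for every $\mu$ \citep[Chapter~4]{steinwart}.

A \emph{relabeling} is a pair of measurable functions $a,b:\X\to[0,1]$.
It flips a fraction $a(x)$ of the negatives and a fraction $b(x)$ of the positives at $x$.
For $f\in L^1(\mu)$, define
\begin{equation}
 J_f(a,b)=\Delta\bigl(\mu_-(a),\mu_+(b)\bigr)+\mu_-(af)-\mu_+(bf),
 \qquad R(f)=\sup_{a,b}J_f(a,b),
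 \label{eq:risk}
\end{equation}
and $R^\star=\inf_fR(f)$.
The functional $R$ is nonnegative and $1$-Lipschitz on $L^1(\mu)$.
A sequence $(f_k)$ is \emph{minimizing} if $R(f_k)\to R^\star$.
Exchanging the two classes and replacing $f$ by $-f$ preserves this setting; we use that symmetry throughout.

\begin{proposition}[Population limit]
\label{prop:limit}
Both $R(f_n)$ and $R_n(f_n)$ converge to $R^\star$ in probability.
\end{proposition}

\begin{proof}
For a finite measure $\nu$, a function $|g|\le B$ and $u\in[0,1]$, we use the variational formula for a tail integral \citep{cvar}:
\begin{equation}
 T_\nu(g,u):=\max\{\nu(ag):0\le a\le1,\ \nu(a)=u\nu(1)\}
 =\min_{|c|\le B}\nu\bigl((g-c)_++cu\bigr).
 \label{eq:tail}
\end{equation}
Indeed, $ag\le(g-c)_++ca$, and equality holds when $c$ is an upper $u$-quantile of $g$ and $a$ is one above $c$ and zero below it.
If $\|f\|_{\Hk}\le B$, then $|f|\le B$ and
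\[
 R(f)=\max_{u,v\in[0,1]}\bigl\{\Delta_\pi((1-\pi)u,\pi v)+T_{\mu_-}(f,u)+T_{\mu_+}(-f,v)\bigr\}.
\]
The same formula gives $R_n(f)$, with empirical quantities and with $u,v$ restricted to grids of mesh $1/(n(1-\pi_n))$ and $1/(n\pi_n)$.

Rounding $u,v$ to these grids and replacing $\pi$ by $\pi_n$ changes the first term by $o_P(1)$, uniformly, by continuity of $\Delta$.
The rounding changes each empirical tail integral by at most $B/n$.
Symmetrization and contraction \citep{rademacher} give
\[
 \sup_{\|f\|_{\Hk}\le B,\ |c|\le B}\bigl|(\hat\mu_--\mu_-)((f-c)_+)\bigr|=O_P(B/\sqrt n),
\]
because the functions $f-c$ have Rademacher average at most $2B/\sqrt n$.
The positive class is treated in the same way, and the terms $cu$ and $cv$ each contribute at most $B|\pi_n-\pi|$.
Hence, whenever $B_n=o(\sqrt n)$,
\[
 \varepsilon_n:=\sup_{\|f\|_{\Hk}\le B_n}|R_n(f)-R(f)|\to0\quad\text{in probability}.
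\]

Let $M=\Delta_\pi(1-\pi,\pi)+1$ and $B_n=\sqrt{M/\lambda_n}$.
With probability tending to one, $\lambda_n\|f_n\|_{\Hk}^2\le R_n(0)\le M$.
On that event, for each fixed $g\in\Hk$ and all large $n$,
\[
 R^\star-\varepsilon_n\le R(f_n)-\varepsilon_n\le R_n(f_n)\le R(g)+\varepsilon_n+\lambda_n\|g\|_{\Hk}^2.
\]
By density, $R(g)$ can be made arbitrarily close to $R^\star$.
\end{proof}

Suppose a nonnegative functional of $f$ tends to zero along every minimizing sequence.
Then it is uniformly small on $\{R\le R^\star+\delta\}$ for small $\delta$, so it tends to zero in probability at $f_n$.
Positive results therefore need only be proved for deterministic minimizing sequences.

\subsection{A dual over random relabelings}

A \emph{random relabeling} is a pair $a(\omega,x),b(\omega,x)$ of jointly measurable functions with values in $[0,1]$, where $\omega$ ranges over a probability space.
The symbol $\E$ denotes expectation over $\omega$, and we write $s=\mu_-(a)$ and $t=\mu_+(b)$ for the random flipped masses.
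We call $(a,b)$ a \emph{self-coupling} if
\begin{equation}
 (1-\eta)\,\E a=\eta\,\E b\qquad\mu\text{-almost everywhere}.
 \label{eq:balance}
\end{equation}
This says that the new label has the same conditional law given $X$ as the old one.
It implies $\E a\le\bar a$ and $\E b\le\bar b$, where, with $1/0=\infty$,
\begin{equation}
 \bar a=\min\Bigl\{1,\frac{\eta}{1-\eta}\Bigr\},\qquad
 \bar b=\min\Bigl\{1,\frac{1-\eta}{\eta}\Bigr\}.
 \label{eq:saturated}
\end{equation}
The self-coupling is \emph{saturated} if $\E a=\bar a$ and $\E b=\bar b$.

\begin{proposition}[Random self-coupling dual]
\label{prop:dual}
The value $R^\star$ is the maximum of $\E\Delta(s,t)$ over all self-couplings, and a saturated self-coupling attains it.
For an optimal self-coupling and every $f\in L^1(\mu)$,
\begin{equation}
 R(f)-R^\star=\E\,\sigma_f,\qquad\text{where }\sigma_f:=R(f)-J_f(a,b)\ge0.
 \label{eq:slack}
\end{equation}
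\end{proposition}

\begin{proof}
The set $K$ of relabelings is compact and metrizable in the weak topology of the separable space $L^2(\mu)^2$.
Each $J_f$ is continuous on $K$: this is clear for bounded $f$, and truncation gives uniform convergence for the others.
The map $(Q,f)\mapsto\int J_f\,dQ$ is affine and continuous in each argument, and the probability measures $Q$ on $K$ form a compact convex set.
Sion's minimax theorem \citep{sion} therefore gives
\[
 R^\star=\max_Q\ \inf_{f\in L^1(\mu)}\int J_f\,dQ .
\]
Each $Q$ is the law of a random relabeling, through the identification $L^2(Q;L^2(\mu))=L^2(Q\otimes\mu)$.
By Fubini's theorem,
\[
 \E J_f(a,b)=\E\Delta(s,t)+\mu\bigl(((1-\eta)\E a-\eta\E b)f\bigr).
\]
The infimum over $f$ is $-\infty$ unless \eqref{eq:balance} holds, in which case $\E J_f=\E\Delta(s,t)$ for all $f$.
This proves the formula for $R^\star$ and \eqref{eq:slack}.

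Finally, replace $a$ by $a+(1-a)(\bar a-\E a)/(1-\E a)$, with $0/0=0$, and treat $b$ likewise.
The result is a saturated self-coupling.
Neither $s$ nor $t$ decreases, so optimality is preserved.
\end{proof}

The law of an optimal self-coupling depends on $\Delta$, but the mean \eqref{eq:saturated} does not.
The next lemma shows that this mean already controls the boundary sections.

\begin{lemma}[Avoiding the boundary]
\label{lem:boundary}
For a saturated self-coupling, $t\ge\mu_+\{\eta\le1/2\}$ almost surely.
If $\esssup\eta=1$, then $t<\pi$ almost surely.
\end{lemma}

\begin{proof}
On $\{\eta\le1/2\}$ we have $\E b=1$, so $b=1$ there almost everywhere, almost surely.
On the event $\{t=\pi\}$, we have $b=1$ $\mu_+$-almost everywhere.
Hence $\Pr(t=\pi)\le\bar b(x)$ for $\mu_+$-almost every $x$, and the right side has essential infimum zero when $\esssup\eta=1$.
\end{proof}

\section{A complete classification for the sign rule}

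We first identify the limit of the classifier, and then determine the losses for which that limit is optimal.

\subsection{The limit is the Bayes rule for accuracy}

\begin{theorem}[Accuracy limit]
\label{thm:sign}
Let $P$ be regular for a performance loss $\Delta$.
Every minimizing sequence satisfies
\begin{equation}
 \mu\bigl(|2\eta-1|\,\one\{(2\eta-1)f_k\le0\}\bigr)\to0.
 \label{eq:sign}
\end{equation}
Consequently, the error rate of $\operatorname{sign}f_n$ converges in probability to $e^\star$, however zero scores are decoded.
The set on which $\eta\ne1/2$ and $\operatorname{sign}f_n\ne\operatorname{sign}(2\eta-1)$ has $\mu$-measure tending to zero in probability.
\end{theorem}

\begin{proof}
Fix an optimal saturated self-coupling.
By \eqref{eq:slack}, every subsequence has a further subsequence along which $\sigma_{f_k}\to0$ almost surely, and it suffices to argue along the latter.
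By \eqref{eq:monotone}, regularity and Lemma~\ref{lem:boundary}, the random section $\Delta(\cdot,t)$ is almost surely strictly increasing.

Raise $a$ to one on $\{f_k\ge0\}$.
This increases $s$ by
\[
 m_k=\mu_-\bigl((1-a)\one\{f_k\ge0\}\bigr)
\]
and does not decrease $\mu_-(af_k)$.
The modified relabeling has value at most $R(f_k)$, so
\[
 \Delta(s+m_k,t)-\Delta(s,t)\le\sigma_{f_k}.
\]
Since $s$ and $t$ do not depend on $k$, it follows that $m_k\to0$ almost surely.
Bounded convergence and the identity $(1-\eta)(1-\bar a)=(1-2\eta)_+$ give
\[
 \mu\bigl((1-2\eta)_+\one\{f_k\ge0\}\bigr)=\E m_k\to0.
\]
Raising $b$ to one on $\{f_k\le0\}$ gives the other half of \eqref{eq:sign}.
The left side of \eqref{eq:sign} bounds the excess error rate of the sign rule, and its weight $|2\eta-1|$ is positive wherever $\eta\ne1/2$.
Proposition~\ref{prop:limit} completes the proof.
\end{proof}

The same modification gives a quantitative statement with no regularity assumption.

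\begin{corollary}[Comparison inequality]
\label{cor:comparison}
Let $\kappa\ge0$ be such that $\Delta(s,t)-\kappa(s+t)$ is nondecreasing in both arguments.
For every $f\in L^1(\mu)$,
\[
 \mu\bigl(|2\eta-1|\,(\kappa+|f|)\,\one\{(2\eta-1)f\le0\}\bigr)\le R(f)-R^\star .
\]
\end{corollary}

\begin{proof}
Raising $a$ on $\{f\ge0\}$ and $b$ on $\{f\le0\}$ simultaneously gives
\[
 \sigma_f\ge\mu_-\bigl((1-a)(\kappa+|f|)\one\{f\ge0\}\bigr)+\mu_+\bigl((1-b)(\kappa+|f|)\one\{f\le0\}\bigr).
\]
Take expectations.
\end{proof}

The value $\kappa=0$ is always allowed.
Thus, even for irregular $P$, any disagreement with the accuracy-optimal rule is carried by scores that tend to zero in measure.

\subsection{Only functions of the error rate are consistent}

\begin{theorem}[Classification for the sign rule]
\label{thm:class}
For a performance loss $\Delta$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
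\item The classifier $\operatorname{sign}f_n$ is consistent for $\Delta$ at every regular $P$.
\item For every $\pi$, the value $\Delta_\pi(s,t)$ depends only on $s+t$ on the triangle $s+t\le\min\{\pi,1-\pi\}$.
\end{enumerate}
If (ii) fails, there is a regular distribution on $[0,1]\times\{\pm1\}$ at which $\Delta(\operatorname{sign}f_n)$ converges to a value above $\Delta^\star$, for every kernel and regularization sequence satisfying \eqref{eq:kernel}.
\end{theorem}

\begin{proof}
Assume (ii).
Since $e^\star\le\min\{\pi,1-\pi\}$, the loss is constant on the segment $s+t=e^\star$.
Every classifier has error rate at least $e^\star$, so its error pair dominates a point of that segment coordinate-wise.
The constant is therefore $\Delta^\star$.
By Theorem~\ref{thm:sign}, the error pair of $\operatorname{sign}f_n$ approaches the segment, and continuity gives (i).

Suppose (ii) fails.
By continuity there are $\pi$ and two pairs with
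\[
 s+t=s'+t'=e\in\bigl(0,\min\{\pi,1-\pi\}\bigr),\qquad \Delta(s',t')<\Delta(s,t).
\]
For small $\varepsilon>0$, let $\mu$ be uniform on $[0,1]$, and let $\eta$ be constant on each of four intervals with the following masses:
\[
\begin{array}{c|cccc}
 & I_1 & I_2 & I_3 & I_4\\\hline
\mu_- & 0 & s & t+\varepsilon & 1-\pi-e-\varepsilon\\
\mu_+ & \pi-e-\varepsilon & s+\varepsilon & t & 0
\end{array}
\]
The prior is $\pi$, and the distribution is regular because $\eta=1$ on $I_1$ and $\eta=0$ on $I_4$.
We have $\eta>1/2$ on $I_1\cup I_2$ and $\eta<1/2$ elsewhere.
By Theorem~\ref{thm:sign}, the error pair of $\operatorname{sign}f_n$ tends to $(s,t)$.
Now accept $I_1$ together with a fraction $s'/e$ of each of $I_2$ and $I_3$.
This deterministic classifier has error pair $(1+\varepsilon/e)(s',t')$, whose loss is below $\Delta(s,t)$ for small $\varepsilon$.
\end{proof}

Every loss in Table~\ref{tab:summary} other than the error rate violates (ii), since $\Delta_\pi(\pi,0)\ne\Delta_\pi(0,\pi)$ for $\pi<1/2$.
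The resulting regret can be large.

\begin{corollary}[Sharp asymptotic regret]
Over regular distributions, the supremum of the asymptotic regret of $\operatorname{sign}f_n$ is $2/3$ for $F_1$, and $1$ for the G-mean and H-mean.
\end{corollary}

\begin{proof}
A classifier with true positive probability $A$ and error rate $e$ has $F_1=2A/(2A+e)$.
An error pair with sum $e^\star$ has $A\ge\pi-e^\star$.
Any competitor has true positive probability at most $\pi\le A+e^\star$ and error rate at least $e^\star$.
The asymptotic regret is therefore at most
\[
 \frac{2A+2e^\star}{2A+3e^\star}-\frac{2A}{2A+e^\star}
 =\frac{2(e^\star)^2}{(2A+e^\star)(2A+3e^\star)}\le\frac23 .
\]
To approach the bound, take $\eta=1$ on mass $\varepsilon$ and $\eta=1/2-\varepsilon$ elsewhere, and compare with the classifier that accepts everything.
For the two means, take $\eta=1$ on mass $\varepsilon^2$, $\eta=1/3$ on mass $\varepsilon$, and $\eta=0$ elsewhere.
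As $\varepsilon\to0$, the recall of $\one\{\eta>1/2\}$ tends to zero, while both class-conditional error rates of $\one\{\eta>0\}$ tend to zero.
\end{proof}

\section{Strict convexity permits threshold tuning}

Theorem~\ref{thm:sign} leaves open the possibility that the scores are correctly ordered and only the threshold is wrong.
Define the ranking regret, with ties counted as errors, by
\[
 \rho(f)=\iint\bigl(\eta(x)-\eta(x')\bigr)_+\one\{f(x)\le f(x')\}\,d\mu(x)\,d\mu(x').
\]

\begin{theorem}[Order recovery]
\label{thm:order}
Suppose that $\Delta(\cdot,t)$ is strictly convex for $0<t<\pi$, and also for $t=\pi$ unless $\esssup\eta=1$.
Suppose that $\Delta(s,\cdot)$ is strictly convex for $0<s<1-\pi$, and also for $s=1-\pi$ unless $\essinf\eta=0$.
Then $\rho(f_k)\to0$ along every minimizing sequence.
\end{theorem}

\begin{proof}
A strictly convex nondecreasing function is strictly increasing, so $P$ is regular.
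By Theorem~\ref{thm:sign}, pairs with $\eta(x')<1/2<\eta(x)$ contribute $o(1)$ to $\rho(f_k)$.
By symmetry it remains to treat pairs with $\eta(x')<\eta(x)\le1/2$.
We may assume $\mu\{0<\eta\le1/2\}>0$, since otherwise these pairs have measure zero.

Fix an optimal saturated self-coupling, and pass as before to a subsequence with $\sigma_{f_k}\to0$ almost surely.
By Lemma~\ref{lem:boundary}, the random section $g=\Delta(\cdot,t)$ is almost surely strictly convex.
Consider
\[
 D_k=\iint a(x)\bigl(1-a(x')\bigr)\one\{f_k(x)\le f_k(x')\}\,d\mu_-(x)\,d\mu_-(x').
\]
Suppose $D_k\ge2\delta>0$, and let $c$ be the least number with $\mu_-(a\one\{f_k\le c\})\ge\delta$.
Pairs with $f_k(x)<c$ contribute at most $\delta$ to $D_k$, and all other contributing pairs have $f_k(x')\ge c$.
Hence also
\[
 \mu_-\bigl((1-a)\one\{f_k\ge c\}\bigr)\ge\delta .
\]
We can therefore remove mass $\delta$ from $a$ where $f_k\le c$, or add mass $\delta$ to $a$ where $f_k\ge c$.
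These two modifications give
\[
 \sigma_{f_k}\ge g(s-\delta)-g(s)-c\delta,\qquad
 \sigma_{f_k}\ge g(s+\delta)-g(s)+c\delta .
\]
Adding them yields $2\sigma_{f_k}\ge g(s-\delta)+g(s+\delta)-2g(s)>0$, a lower bound independent of $k$.
Thus $D_k\to0$ almost surely, and $\E D_k\to0$.

Finally, $a(x)(1-a(x'))\ge a(x)-a(x')$, and for $\eta(x')<\eta(x)\le1/2$,
\[
 \bigl(\bar a(x)-\bar a(x')\bigr)\bigl(1-\eta(x)\bigr)\bigl(1-\eta(x')\bigr)=\eta(x)-\eta(x').
\]
The contribution of these pairs to $\rho(f_k)$ is therefore at most $\E D_k$.
\end{proof}

A \emph{threshold rule} for $f$ equals one on $\{f>c\}$, zero on $\{f<c\}$, and a constant in $[0,1]$ on $\{f=c\}$, for some $c\in[-\infty,\infty]$.

\begin{lemma}[From ranking to thresholds]
\label{lem:threshold}
For every score $f$ and classifier $h^\circ$, some threshold rule $h$ for $f$ satisfies
$s(h)\le s(h^\circ)+\sqrt{\rho(f)}$ and $t(h)\le t(h^\circ)+\sqrt{\rho(f)}$.
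\end{lemma}

\begin{proof}
Choose $h$ with $\mu(h)=\mu(h^\circ)$.
Then $s(h)-s(h^\circ)$ and $t(h)-t(h^\circ)$ both equal $d=\mu(\eta(h^\circ-h))$.
The functions $p=(h^\circ-h)_+$ and $q=(h-h^\circ)_+$ have the same integral $m$, and $d\le m$.
Whenever $p(x)q(x')>0$, we have $f(x)\le c\le f(x')$.
Consequently,
\[
 md=\iint p(x)q(x')\bigl(\eta(x)-\eta(x')\bigr)\,d\mu(x)\,d\mu(x')\le\rho(f),
\]
so $d\le0$ or $d^2\le\rho(f)$.
\end{proof}

\begin{corollary}[Consistency after tuning]
\label{cor:tuning}
Under the hypotheses of Theorem~\ref{thm:order}, let $\Delta'$ be any performance loss.
Choose a threshold rule for $f_n$ that minimizes the empirical $\Delta'$ loss, up to $o(1)$, on an independent validation sample of growing size.
This rule is consistent for $\Delta'$.
In particular, the conclusion holds for every $P$ when $\Delta$ is the Q-mean loss, and for every regular $P$ when $\Delta$ is the G-mean or H-mean loss.
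\end{corollary}

\begin{proof}
By Theorem~\ref{thm:order}, Lemma~\ref{lem:threshold} and uniform continuity, the best threshold rule has $\Delta'$ regret tending to zero in probability.
Conditionally on $f_n$, half-lines of scores form a class of VC dimension one.
The empirical error pairs of all threshold rules thus converge uniformly, at a rate independent of $f_n$, and the selected rule is asymptotically as good as the best one.
The convexity hypotheses for the three means follow from their formulas in Table~\ref{tab:summary}.
\end{proof}

\section{Counterexamples for arbitrary decoders}

Call $P$ \emph{one-sided} if $\eta\in(0,1/2)\cup\{1\}$ almost everywhere.
For such a distribution, put
\[
 L=\{\eta<1/2\},\qquad t_0=\mu_+(L)=\mu_-(\bar a),\qquad g=\Delta(\cdot,t_0).
\]
The measure $\mu_-$ is carried by $L$, and
\begin{equation}
 0<t_0\le\pi,\qquad t_0<1-\pi.
 \label{eq:range}
\end{equation}
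Every saturated self-coupling has $b=\one_L$, so the dual involves only the section $g$.

\begin{lemma}[One-sided certificate]
\label{lem:onesided}
Let $P$ be one-sided and let $f\le0$ be bounded on $L$.
Suppose a random $a$ with $\E a=\bar a$ on $L$ almost surely maximizes $g(\mu_-(a))+\mu_-(af)$.
Then $R^\star=\E g(\mu_-(a))$, and the scores $f_k=f\one_L+k\one_{L^c}$ form a minimizing sequence.
\end{lemma}

\begin{proof}
In the supremum defining $R(f_k)$ we may flip all positives in $L$, because $f\le0$ there.
If a further positive mass $\tau$ is flipped outside $L$, then
$\Delta(s,t_0+\tau)-k\tau\le g(s)+o(1)$ as $k\to\infty$, uniformly in $s$ and $\tau$, by uniform continuity.
Therefore
\[
 R(f_k)\le\max_{a'}\{g(\mu_-(a'))+\mu_-(a'f)\}-\mu_+(f\one_L)+o(1)=\E g(\mu_-(a))+o(1),
\]
where we used $\mu_-(\bar af)=\mu_+(f\one_L)$.
The pair $(a,\one_L)$ is a self-coupling, so $\E g(\mu_-(a))\le R^\star$.
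\end{proof}

\subsection{Concave sections erase the posterior}

\begin{theorem}[Concavity obstruction]
\label{thm:concave}
Let $\pi,t_0$ satisfy \eqref{eq:range}, and suppose $g=\Delta_\pi(\cdot,t_0)$ is concave.
Every one-sided $P$ with these parameters has $R^\star=g(t_0)$ and a minimizing sequence that is constant on $L$.
If also $\Delta(t_0,0)<\Delta(0,t_0)$, then for some such $P$ on at most three points, all classifiers constant on $L$ have regret bounded away from zero.
\end{theorem}

\begin{proof}
Let $c\ge0$ be a supergradient of $g$ at the interior point $t_0$.
Lemma~\ref{lem:onesided} applies with $f=-c$ and the deterministic choice $a=\bar a$.

A classifier equal to $\theta$ on $L$ has loss at least
\[
 \ell(\theta)=\Delta\bigl(\theta(1-\pi),(1-\theta)t_0\bigr).
\]
We have $\ell(0)>\Delta(t_0,0)$ by assumption.
For $\theta>0$, conditions \eqref{eq:monotone} and \eqref{eq:range} give $\ell(\theta)>\Delta(\theta t_0,(1-\theta)t_0)$.
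Since $\ell$ attains its minimum, continuity supplies $r\in(0,t_0)$ and $\varepsilon\in(0,1-\pi-t_0)$ with
\[
 \Delta(r+\varepsilon,t_0-r)<\min_\theta\ell(\theta).
\]
Take three points with masses $(\mu_-,\mu_+)$ equal to
\[
 (0,\ \pi-t_0),\qquad(r+\varepsilon,\ r),\qquad(1-\pi-r-\varepsilon,\ t_0-r),
\]
omitting the first if $t_0=\pi$.
The last two points form $L$, and rejecting only the last gives the error pair $(r+\varepsilon,t_0-r)$.
\end{proof}

Regularization might conceivably break these ties in a useful direction.
The next result shows that the estimator reproduces them exactly.

\begin{proposition}[Exact ties]
\label{prop:ties}
Let $P$ be one-sided, with $\X$ finite and $\mu$ of full support.
Suppose that $g$ is strictly concave, or that $\Delta_\pi$ is linear in $(s,t)$ for every $\pi$.
Then $f_n$ is constant on $L$ with probability tending to one.
\end{proposition}

\begin{proof}
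By Proposition~\ref{prop:limit} and the subsequence principle, it suffices to consider a fixed sequence of samples whose empirical laws tend to $P$ and for which $R_n(f_n)\to R^\star$.
Suppose that $f_n$ is nonconstant on $L$ along a subsequence.
Represent each $y'$ by the fractions $a(x),b(x)$ that it flips at each point.
The optimality condition for \eqref{eq:perf} provides a distribution over the maximizers in $R_n(f_n)$ with
\[
 \E\bigl[\hat\mu_-(a\varphi)-\hat\mu_+(b\varphi)\bigr]=-2\lambda_n\langle f_n,\varphi\rangle_{\Hk}
 \qquad(\varphi\in\Hk=\R^{\X}).
\]
For fixed $\varphi$ the right side is $O(\sqrt{\lambda_n})$.
Taking $\varphi=f_n$ shows that the expected loss of these maximizers is $R_n(f_n)+2\lambda_n\|f_n\|_{\Hk}^2\ge R_n(f_n)$.
A subsequential weak limit of the distributions is therefore a self-coupling of value at least $R^\star=g(t_0)$.
As a self-coupling it has $t\le t_0$ almost surely and $\E a\le\bar a$, whence
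\[
 g(t_0)\le\E\Delta(s,t)\le\E g(s)\le g(\E s)\le g(t_0).
\]
In both cases $g$ is strictly increasing, so $\E s=t_0$ and $\E a=\bar a\in(0,1)$ on $L$.

Suppose $g$ is strictly concave.
Then $s=t_0$ almost surely.
Along a further subsequence, the maximum of $f_n$ over $L$ is attained on a fixed nonempty set $T\subsetneq L$.
Every maximizing $y'$ has $a=1$ on $T$ or $a=0$ on $L\setminus T$, since otherwise moving one flip into $T$ would increase its value.
This closed condition passes to the limit, and gives $\mu_-(a\one_T)=\min\{t_0,\mu_-(T)\}$ almost surely.
Its mean, however, is $\mu_-(\bar a\one_T)=\mu_+(T)$, which is smaller than both $t_0$ and $\mu_-(T)$.

Suppose instead that the loss is linear, and let $c_n$ be the coefficient of $s$ in $\Delta_{\pi_n}$.
Along a further subsequence, $f_n(x)+c_n$ has a fixed nonzero sign at some $x\in L$.
Then all maximizers have $a(x)=1$, or all have $a(x)=0$, contradicting $\E a(x)\in(0,1)$ in the limit.
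\end{proof}

\begin{corollary}[No decoder for the $F$-measure]
\label{cor:nodecoder}
Let $\Delta$ be the $F_\beta$ loss for any $\beta>0$, the Jaccard loss, the balanced error, or a weighted error with unequal weights.
There are a regular three-point distribution and $\gamma>0$ such that, with probability tending to one,
\[
 \Delta(\psi\circ f_n)\ge\Delta^\star+\gamma\qquad\text{for every }\psi:\R\to[0,1].
\]
\end{corollary}

\begin{proof}
For the weighted error, assume by symmetry that $c<1/2$.
Take $\pi<1/2$.
Each of the losses has $\Delta(\pi,0)<\Delta(0,\pi)$, so $\Delta(t_0,0)<\Delta(0,t_0)$ for some $t_0<\pi$.
The section $g$ is strictly concave for the first two losses, and the last two are linear.
Apply Theorem~\ref{thm:concave} and Proposition~\ref{prop:ties}.
The distribution contains a point with $\eta=1$ and is therefore regular for these losses.
\end{proof}

\subsection{The converse to order recovery}

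Call $\Delta$ \emph{rate-based} if $\Delta_\pi(s,t)=\Psi(s/(1-\pi),t/\pi)$ for a function $\Psi$ that does not depend on $\pi$.

\begin{theorem}[Classification of rate-based losses]
\label{thm:rates}
For a rate-based performance loss, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every $P$, every minimizing sequence has $\rho(f_k)\to0$.
\item The sections $\Psi(\cdot,v)$ and $\Psi(u,\cdot)$ are strictly convex for all $u,v\in(0,1]$.
\end{enumerate}
If each of these sections is either concave or strictly convex, the conditions are also equivalent to the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,start=3]
\item For every $P$ and every minimizing sequence, the best threshold rule for $f_k$ has loss tending to $\Delta^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:order} and Lemma~\ref{lem:threshold} give (ii)$\Rightarrow$(i)$\Rightarrow$(iii).

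Assume (i).
Fix $v\in(0,1]$, $\pi<1/2$ and $t_0=v\pi$.
By symmetry it suffices to prove that $g=\Delta_\pi(\cdot,t_0)$ is strictly convex.
For $N\ge2$, put $w=(1-\pi)/N$ and choose $1>\bar a_1>\dots>\bar a_N>0$ with $w\sum_j\bar a_j=t_0$.
Let $L$ consist of points $x_j$ with masses $(\mu_-,\mu_+)=(w,w\bar a_j)$, and place any remaining positive mass on one further point.
This distribution is one-sided.

We first show that $g$ is convex.
Since $R(f)\ge\mu_-(f_+)+\mu_+(f_-)$, minimizing sequences are bounded on $L$.
Passing to a subsequence and using the Lipschitz property of $R$, we obtain a minimizing sequence whose restriction to $L$ is a fixed function $f$.
By (i), $f(x_1)>\dots>f(x_N)$.
By \eqref{eq:slack}, an optimal saturated self-coupling almost surely maximizes $g(\mu_-(a))+\mu_-(af)$.
Thus $a$ fills the points $x_1,x_2,\dots$ in order, and $s$ maximizes $g+U$, where
\[
 U(s)=\max\{\mu_-(a'f):0\le a'\le1,\ \mu_-(a')=s\}
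\]
is concave.
As $\bar a_j>\bar a_{j+1}$, the event $a(x_j)>a(x_{j+1})$ has positive probability, and it forces $s\in[(j-1)w,(j+1)w]$.
Hence $g$ agrees with the convex function $\max(g+U)-U$ on a set that meets each of these intervals.
Letting $N\to\infty$ and using continuity proves that $g$ is convex.

If $g$ is not strictly convex, it is affine on an interval.
Choose $N$ so that this interval contains two consecutive cells $[(j-1)w,jw]$, and set
\[
 f(x_j)=-\frac{g(jw)-g((j-1)w)}{w}\le0 .
\]
These values are nonincreasing in $j$, so now $U=g(0)-\tilde g$, where $\tilde g\ge g$ is the piecewise-linear interpolant of $g$ on the grid.
Consequently every indicator of an initial segment of $x_1,\dots,x_N$ maximizes $g(\mu_-(a))+\mu_-(af)$.
Apply Lemma~\ref{lem:onesided} with $a(x_j)=\one\{\omega\le\bar a_j\}$ and $\omega$ uniform on $[0,1]$.
The resulting minimizing sequence ties two points with different posteriors, contradicting (i).

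Finally, suppose $\Psi(\cdot,v)$ is concave for some $v\in(0,1]$.
With $t_0=v\pi$ and $\pi$ small,
$\Delta(t_0,0)=\Psi(v\pi/(1-\pi),0)<\Psi(0,v)=\Delta(0,t_0)$.
Theorem~\ref{thm:concave} then shows that (iii) fails.
\end{proof}

\subsection{A flat boundary section forces the zero solution}

For $F_\beta$, the Jaccard index, the G-mean and the H-mean, the section $\Delta_\pi(\cdot,\pi)$ is constant.
When no input makes the positive class more likely than the negative one, this has a consequence that no choice of regularization avoids.
The next theorem does not assume \eqref{eq:kernel} or a bounded kernel, so it covers the linear kernel.

\begin{theorem}[Collapse]
\label{thm:collapse}
Suppose $\Delta_\pi(\cdot,\pi)$ is constant for every $\pi$, and $0<\eta<1/2$ almost everywhere.
Let $\Hk$ be a finite-dimensional space of $\mu$-integrable functions.
With probability tending to one, the solution of \eqref{eq:perf} is $f_n=0$ simultaneously for all positive regularization parameters.
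\end{theorem}

\begin{proof}
Flip all positives, and those negatives at which $f>0$.
This relabeling has the maximal loss $R_n(0)$, so
\[
 R_n(f)-R_n(0)\ge G_n(f):=\hat\mu_-(f_+)-\hat\mu_+(f).
\]
The expectation of $G_n(f)$ over the sample is $\mu((1-2\eta)f_++\eta f_-)$.
It is positive unless $f$ belongs to the subspace $\Hk_0$ of functions that vanish almost everywhere.
Almost surely, all functions in $\Hk_0$ vanish on the sample.
The unit sphere of $\Hk_0^\perp$ is compact and has an integrable envelope, so the law of large numbers holds uniformly on it.
By positive homogeneity, $G_n\ge0$ on all of $\Hk$ with probability tending to one.
On that event, zero minimizes $R_n$ and is the unique minimizer of every regularized objective.
\end{proof}

For the G-mean and H-mean, apply this to the two-point distribution of Theorem~\ref{thm:concave} with $t_0=\pi<1/2$.
The scores are constant, and every constant classifier is suboptimal.
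This completes Table~\ref{tab:summary}.

\section{Where the upper-bound argument fails}

For $h=\one\{f>0\}$, the relabeling $(a,b)=(h,1-h)$ gives
\[
 R(f)\ge\Delta(h)+\mu_-(f_+)+\mu_+(f_-)\ge\Delta(h).
\]
This is the population form of the bound that motivates \eqref{eq:perf}.
It involves the error pair of the classifier, where false positives and false negatives can be traded against each other.
The minimum of $R$, by Proposition~\ref{prop:dual}, involves the error pair of a saturated self-coupling, for which
\[
 \E s=\E t=e^\star
\]
regardless of $\Delta$.
At each input, the less likely label is always flipped and the more likely label is only sometimes flipped.
The score has to discourage the remaining flips, and this fixes its sign.

One variant of \perf{} shows the same mechanism at every sample size.
For the precision--recall break-even point, Joachims \citep{joachims} restricts $y'$ to labelings with as many positives as $Y$ and uses the loss $t/\pi_n$.
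This imposes $s=t$ directly.
The linear relaxation used below also appears in \citep{smoothing}.

\begin{proposition}[The break-even variant is an ordinary SVM]
With $m=1/(2\pi_n)$, the break-even surrogate equals
\[
 \min_{c\in\R}\ \frac1n\sum_{i=1}^n\bigl(m-Y_i(f(X_i)+c)\bigr)_+ .
\]
Its regularized minimizer is thus, after rescaling $f$ and $\lambda_n$, that of the soft-margin SVM with an unpenalized intercept.
\end{proposition}

\begin{proof}
Let $z_i=\one\{y'_i\ne Y_i\}$.
The restriction reads $\sum_iY_iz_i=0$, and under it the loss equals $m(s+t)$.
The surrogate is therefore the maximum of $n^{-1}\sum_iz_i(m-Y_if(X_i))$ subject to that restriction.
A vertex of the relaxation to $z\in[0,1]^n$ has at most one fractional coordinate, and the restriction forces that coordinate to be an integer.
Linear-programming duality, with multiplier $c$, gives the formula.
\end{proof}

\section{Discussion}

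With a rich function class and vanishing regularization, \perf{} learns the accuracy-optimal rule on every regular distribution, whichever performance loss it is given.
It is consistent for that loss only when the loss is a function of the error rate on the relevant triangle.
The training loss matters through its curvature: strictly convex sections preserve the order of the posterior, and concave sections can erase it.
In particular, with a tuned threshold the Q-mean is a consistent training loss for the $F$-measure, and the $F$-measure itself is not.

These results do not contradict reported gains of \perf{} over the ordinary SVM.
Under substantial regularization or a restricted model, the loss can move the decision boundary.
Theorem~\ref{thm:sign} shows that this effect disappears in the regime in which kernel methods become consistent.

Three questions are left open.
The first is an exact criterion for threshold consistency outside the family in Theorem~\ref{thm:rates}(iii), where it may matter at which point a section fails to be convex.
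The second is the sign of the vanishing scores that Corollary~\ref{cor:comparison} allows on irregular distributions.
The third concerns the variants for precision at $k$ and for pairwise ranking measures, which we have not treated and which change the set of relabelings or the balance condition \eqref{eq:balance}.

\end{document}
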